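# THE COST OF A SECOND LINK: MINIMAX RATES FOR MULTIPLY ROBUST ESTIMATION WITH MANY COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We show that multiple robustness can be strictly harder than double robustness for ordinary generalized linear working models. The target is the mean of a bounded outcome that is missing at random. The models have smooth links, $p$ covariates, and coefficient vectors of bounded norm that need not be sparse. With one propensity score model and one outcome regression model, either of which may be wrong, root-$n$ estimation is possible whenever $p\le n^{1-\kappa}$ for a fixed $\kappa>0$. This holds for nondegenerate sub-Gaussian covariates of unknown distribution, under a tail condition on the propensity link. If a model with a second link is added on either side, such as probit beside logit, every estimator has worst-case error of order at least $n^{-1/2}+p/n^{5/4}$. For standard normal covariates, and under the same restrictions on $p$ and the tails, we attain this rate with one outcome model and any uniformly regular family of propensity links.

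*Key words and phrases:* Double robustness, link function, minimax rate, missing data, multiple robustness.

## 1. Introduction

Adjustment for missing outcomes usually rests on a model for the response probability, a model for the outcome, or both. A doubly robust estimator combines one model of each kind and needs only one of them to be correct (Robins, Rotnitzky and Zhao (1994); Kang and Schafer (2007)). A multiply robust estimator accepts several models of each kind and again needs only one to be correct; see Han and Wang (2013), Chan and Yam (2014), and Chen and Haziza (2017).

Existing theory suggests that the extra models cost little. Following Duan and Yin (2017), Chen and Haziza (2019) compress all working models into two scores, to which they apply the doubly robust imputation of Long, Hsu and Li (2012). Their simulations show almost no loss from adding models. Li, Gu and Liu (2020) explain multiple robustness as double robustness combined with model mixing. These analyses keep the number $p$ of covariates fixed. They leave open whether several models can always be combined at the rate that each permits alone.

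Work with growing $p$ has concentrated on one model of each kind. Su et al. (2023) correct the bias of logistic inverse probability weighting for $p$ up to about $n^{2/3}$. Wang and Shah (2020) and Liu, Wang and Wang (2023) obtain root-$n$ estimators under sparsity. Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) allow $p$ proportional to $n$, with correctly specified models whose links are known. Lower bounds are available for Hölder classes (Robins et al. (2009)) and for structure-agnostic classes (Bonvini et al. (2024)). Cai and Low (2004) study unions of convex parameter spaces for linear functionals in Gaussian noise. None of these results determines the cost of a second model of the same kind.

We show that this cost can be a power of $n$. For bounded outcomes, $p\le n^{1-\kappa}$, and the conditions of Appendix A, we prove three results.

1. With one propensity link and one outcome link, a root-$n$ doubly robust estimator exists. The covariate distribution may be unknown.
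2. With any two distinct links on the same side, no estimator has worst-case error of smaller order than $n^{-1/2}+p/n^{5/4}$, even if the covariates are known to be standard normal.
3. For standard normal covariates and one outcome link, this rate is attained for any uniformly regular family of propensity links, finite or infinite.

For example, let $p=n^{0.9}$. An analyst who trusts a logistic response model can achieve error $n^{-0.5}$. So can one who trusts a probit model with a sufficiently small coefficient bound. An analyst who knows only that one of the two is correct cannot improve on $n^{-0.35}$. No method of selecting, mixing, or compressing the models avoids this loss.

Section 2 defines the models, Section 3 constructs the two estimators, and Section 4 states the theorems. The conditions and proofs are in the Appendix.

## 2. Basic Setup

We observe $n$ independent copies of $(X,R,RY)$, where $X\in\mathbb R^p$, $Y\in[0,1]$, and $R$ is the response indicator. We assume that $R$ and $Y$ are independent given $X$, and write
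$$\mu_0=E(Y),\qquad \pi(x)=\Pr(R=1\mid X=x),\qquad m(x)=E(Y\mid X=x).$$
Let $\tilde x=(1,x^\top)^\top$ and $\Theta=\{(\alpha,\beta):|\alpha|\le A,\ \|\beta\|\le B\}$, for fixed $A,B>0$. A *link* is a smooth increasing function $g:\mathbb R\to(0,1)$.

Among the distributions satisfying the design condition (C1) of Appendix A, define
$$\begin{aligned}
\mathcal P(g)&=\{\pi(x)=g(\theta^\top\tilde x)\text{ for some }\theta\in\Theta,\ m\text{ arbitrary}\},\\
\mathcal O(f)&=\{m(x)=f(\theta^\top\tilde x)\text{ for some }\theta\in\Theta,\ \pi\text{ arbitrary}\}.
\end{aligned}$$
Let $\mathcal P^0(g)$ and $\mathcal O^0(f)$ be the submodels in which $X\sim N(0,I_p)$. A working model that uses only some of the covariates is contained in the full model with the same link.

Two links $g_0$ and $g_1$ are *distinct* if there are $a_0,a_1\in(-A,A)$ such that
$$g_0(a_0)=g_1(a_1),\qquad \frac{g_0''(a_0)}{g_0'(a_0)^2}\ne\frac{g_1''(a_1)}{g_1'(a_1)^2}.\tag{2.1}$$
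Suppose the two images of $(-A,A)$ overlap. Then (2.1) fails only if $g_1^{-1}$ is an affine function of $g_0^{-1}$ on the overlap, because $(g^{-1})''/(g^{-1})'=-(g''/g'^2)\circ g^{-1}$. In particular, the logit and probit links are distinct for every $A$.

Throughout, $Z$ is standard normal and $h_0,h_1,\ldots$ are the orthonormal Hermite polynomials. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to the distribution of $X$, or of $Z$ for functions of one variable. An unsubscripted norm is Euclidean or spectral. All $O_p$ statements are uniform over the stated model and range of $p$.

## 3. Proposed Method

Fix $\kappa>0$ and put $N=\lceil1/\kappa\rceil$. Split the sample into blocks of equal size $n_0$, and let $s=p/n_0$. The number of blocks needed depends only on $\kappa$, so $n_0\asymp n$. We write $\mathbb A$ for an average over a block that has not been used before.

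Both estimators have the augmented form
$$\hat\mu(w,q)=\mathbb A\big[q(X)+Rw(X)\{Y-q(X)\}\big].\tag{3.1}$$
We seek fitted functions $w$ and $q$ with very small bias. Given a smooth function $W$, a vector $\theta_0$, and independent copies $D^{(1)},\ldots,D^{(N)}$ of an estimated correction $D$, put
$$T_W(x;\theta_0,D)=\sum_{l=0}^N\frac{W^{(l)}(\theta_0^\top\tilde x)}{l!}\prod_{i=1}^l D^{(i)\top}\tilde x.\tag{3.2}$$
The copies are computed from disjoint sets of blocks. Taylor expansions with independent factors are used by Koltchinskii and Li (2023) and are related to higher order influence functions (Robins et al. (2008)). The use of separate samples for $w$ and $q$ follows Newey and Robins (2018).

To fit a model with link $g$, take $(S,V)=(1,R)$ for a propensity model and $(S,V)=(R,RY)$ for an outcome model.

**(Step 1).** Let $\theta_0$ minimize $\mathbb A[S\{\Gamma(\theta^\top\tilde X)-V\theta^\top\tilde X\}]$ over $\Theta$, where $\Gamma'=g$. Let $H=\mathbb A\{Sg'(\theta_0^\top\tilde X)\tilde X\tilde X^\top\}$, replaced by the identity if it is singular.

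**(Step 2).** Keeping $\theta_0$ and $H$ fixed, set $D_0=0$. For $k=0,\ldots,N-1$, use $N+1$ independent copies $D_k^{(0)},\ldots,D_k^{(N)}$ to form
$$D_{k+1}=D_k^{(0)}+H^{-1}\mathbb A\big[S\tilde X\{V-T_g(X;\theta_0,D_k)\}\big].\tag{3.3}$$

**(Step 3).** Apply Steps 1 and 2 separately to the propensity link $g$ and the outcome link $f$. The first fit gives $\hat w=T_{1/g}(\cdot\,;\theta_0,D_N)$. The second gives $\hat m=T_f(\cdot\,;\theta_0,D_N)$ and the pilot $\hat m_0(x)=f(\theta_0^\top\tilde x)$. Define
$$\hat\mu_{DR}=\hat\mu(\hat w,\hat m).$$

Now let $X$ be standard normal, and let $\mathcal G$ be a family of propensity links. We may assume $\kappa\le1/5$. If $p<n^{3/4}$, we append independent standard normal covariates until $p=\lceil n^{3/4}\rceil$.

All propensity models can then be compressed to one score. Put $v=E\{(2R-1)X\}$ and $\tau=\|v\|$. If $\pi(x)=g(\alpha+\beta^\top x)$, Stein's identity gives $v=2E\{g'(\alpha+\beta^\top X)\}\beta$, as in Brillinger (1982). Hence
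$$\pi(x)=F(v^\top x),\qquad EF'(\tau Z)=1/2,\qquad \tau\le\bar\tau,\tag{3.4}$$
for some $F$ in
$$\mathcal F=\{t\mapsto g(\alpha+\lambda t):g\in\mathcal G,\ |\alpha|\le A,\ 0\le\lambda\le\Lambda\}.$$
The constants $\bar\tau$ and $\Lambda$ are given in Appendix A. Write $a_k(G,y)=E\{G(yZ)h_k(Z)\}$.

**(Step 4).** Compute $\bar v=\mathbb A\{(2R-1)X\}$ and $\nu=\|\bar v\|$. Put $\hat\tau^2=\min\{(\nu^2-s)_+,\bar\tau^2\}$. Let $v_0$ be the projection of $\bar v$ onto the ball of radius $\bar\tau$.

**(Step 5).** On one new block, compute $\hat a_k=\mathbb A\{Rh_k(\bar v^\top X/\nu)\}$ for $k\le n$. Let $\hat F$ minimize over $G\in\mathcal F$ the criterion
$$Q(G)=|\hat a_0-a_0(G,\hat\tau)|+\Big|EG'(\hat\tau Z)-\frac12\Big|+\max_{2\le k\le n}\frac{|\hat a_k-(\hat\tau/\nu)^ka_k(G,\hat\tau)|}{k}.$$

**(Step 6).** Set $\hat\pi(x)=\hat F(v_0^\top x)$ and $\tilde w=T_{1/\hat F}(\cdot\,;(0,v_0),D)$, where $D=(0,\mathbb A\{(2R-1)X\}-v_0)$.

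The last step makes the residual nearly uncorrelated with smooth functions of every linear score. This is a form of multiaccuracy (Hébert-Johnson et al. (2018)). For $0\le k\le n$, choose a net of the unit sphere with geodesic mesh $1/(2k+2)$ and at most $(8k+8)^p$ points. Let $\mathcal N$ be the set of pairs $(k,u)$ with $u$ in the $k$th net. On one new block, let $M_{k,u}(U)$ be the median of the means of $Uh_k(u^\top X)$ over $\lceil24p\log(8k+8)\rceil$ groups of equal size.

**(Step 7).** Let $C_*$ be a sufficiently large constant. If
$$\max_{\mathcal N}\frac{|M_{k,u}(R\{Y-\hat m_0(X)\})|}{k+1}\le C_*\sqrt s,\tag{3.5}$$
set $\hat q=\hat m$. Otherwise, let $\hat q$ minimize
$$\max_{\mathcal N}\frac{|M_{k,u}(RY)-\langle\hat\pi q,h_k(u^\top\cdot)\rangle|}{k+1}\tag{3.6}$$
over functions $q:\mathbb R^p\to[0,1]$. Define
$$\hat\mu_{MR}=\hat\mu(\tilde w,\hat q).$$

In Steps 5 and 7, it suffices to minimize to within $1/n$ over a countable dense subset. This makes the choices measurable.

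## 4. Asymptotic Properties

Theorem 1 shows that double robustness is available at the parametric rate in nearly proportional dimension.

**Theorem 1.** *Assume* (C1)–(C3) *and $p\le n^{1-\kappa}$. Then, uniformly over $\mathcal P(g)\cup\mathcal O(f)$,*
$$\hat\mu_{DR}-\mu_0=O_p(n^{-1/2}).$$

The proof is in Appendix B. Our main result shows that a second link can destroy this rate. Put
$$r_n=n^{-1/2}+p\,n^{-5/4}.$$

**Theorem 2.** *Let $g_0$ and $g_1$ be distinct links satisfying* (C2). *Let $\mathcal M$ be either $\mathcal P^0(g_0)\cup\mathcal P^0(g_1)$ or $\mathcal O^0(g_0)\cup\mathcal O^0(g_1)$. There is $c>0$ such that, for all large $n$, all $1\le p\le n$, and every possibly randomized estimator $\hat\mu$,*
$$\sup_{P\in\mathcal M}P(|\hat\mu-\mu_0|\ge cr_n)\ge1/3.$$
*Moreover, any interval with coverage at least 95% throughout $\mathcal M$ has length at least $cr_n$, with probability at least $1/2$, under some $P\in\mathcal M$.*

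The proof is in Appendix C. For propensity links, the bound is sharp, without logarithmic factors.

**Theorem 3.** *Assume* (C1)–(C3) *and $p\le n^{1-\kappa}$. Let $\mathcal G$ be any family of links satisfying* (C2) *and* (C3) *with common constants. Then, uniformly over $\bigcup_{g\in\mathcal G}\mathcal P^0(g)\cup\mathcal O^0(f)$,*
$$\hat\mu_{MR}-\mu_0=O_p(r_n).$$

The proof is in Appendix D. The rate $n^{-1/2}$ cannot be improved in any one model, so the theorems give the following conclusion.

**Corollary 1.** *Under the conditions of Theorem 3, with standard normal covariates and at most one outcome link, the minimax rate in probability is $n^{-1/2}$ if $\mathcal G$ has one member. It is $n^{-1/2}+p/n^{5/4}$ if $\mathcal G$ contains two distinct links. In the latter case, uniformly root-$n$ estimation is possible if and only if $p=O(n^{3/4})$.*

**Remark 1.** In the setting of Corollary 1, the whole cost in rate is paid for the second link. An infinite-dimensional family of smooth links is no harder than two. As $p$ approaches $n$ on the power scale, the rate approaches $n^{-1/4}$, the square root of the rate under either link alone.

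**Remark 2.** The exponent has a simple informal explanation. When $\|\beta\|$ is of order $\varepsilon$, two links can be aligned up to a quadratic term of size $\varepsilon^2$. The direction of $\beta$ is poorly determined, and this term is undetectable when $\varepsilon^2$ is below $p^{1/2}n^{-3/4}$. The unmodelled function can carry a component of size $(p/n)^{1/2}$ in the same direction without revealing it. The product of the two sizes is $p/n^{5/4}$.

**Remark 3.** Theorem 2 concerns worst-case error with growing $p$, and does not conflict with results for fixed $p$. We have not proved a matching upper bound for several outcome links, or for several propensity links with nonnormal covariates. Our estimators serve to establish rates. Both use heavy sample splitting, and $\hat\mu_{MR}$ uses the model constants and nets of exponential size. We make no claim about their small-sample performance.

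## Appendix

### A: Regularity conditions

**(C1).** For every unit vector $a$, $E\exp\{(a^\top\tilde X)^2/M^2\}\le2$ and $E\{R(a^\top\tilde X)^2\}\ge M^{-2}$.

**(C2).** Every link is infinitely differentiable, with $\sup_t|g^{(k)}(t)|\le C_k$ for each $k$. On each compact interval, $g'$ is bounded below by a positive constant common to all links.

The fixed constant $M$ is taken large enough that (C1) holds whenever $X$ is standard normal and $\pi$ either is at least $1/4$ or follows a listed propensity model. Define
$$c_*=\inf Eg'(\alpha+\sigma Z),\qquad \Lambda=\frac1{2c_*},\qquad \bar\tau=2C_1B,\qquad B'=\Lambda\bar\tau\ge B.$$
The infimum is over the propensity links, $|\alpha|\le A$, and $0\le\sigma\le B$.

**(C3).** Every propensity link satisfies $|(1/g)^{(k)}(t)|\le C_k'\exp(c_0t^2)$ for each $k\ge0$, where $40c_0M^2B'^2\le1$.

The logit and complementary log-log links satisfy (C2) and (C3) for every $B$, because $c_0$ can be arbitrarily small. The probit link satisfies them with $c_0=1$ when $B$ is a sufficiently small constant. We use (C3) only through its consequence
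$$\sup_{|\alpha|\le A,\ \|\beta\|\le B'}\|(1/g)^{(k)}(\alpha+\beta^\top X)\|_{20}\lesssim1\quad\text{for each fixed }k.\tag{A.1}$$
Constants denoted by $C$, or hidden in $\lesssim$, do not depend on $n$, $p$, or the distribution.

We also use two standard Hermite identities. For standard normal $X$, unit vectors $u,u'$, and a smooth function $\psi$ with Hermite coefficients $\psi_k$ and square integrable derivatives,
$$E\{h_k(u^\top X)h_l(u'^\top X)\}=1_{\{k=l\}}(u^\top u')^k,\qquad \|\psi^{(j)}\|_2^2=\sum_{k\ge j}\frac{k!}{(k-j)!}\psi_k^2.\tag{A.2}$$

### B: Proof of Theorem 1

Call a random vector $D$ *stable* if $\|ED\|\lesssim1$ and $\mathrm{Cov}(D)\preceq CI/n$. For such a vector, $E\|D\|^2\le\|ED\|^2+Cs$. If $L$ is a real $l$-linear form of norm at most one, with $l\le N$, then
$$\mathrm{var}\,L(D^{(1)},\ldots,D^{(l)})\lesssim1/n.\tag{B.1}$$
Indeed, given all copies but the $i$th, $L$ is a linear form of norm at most $\prod_{j\ne i}\|D^{(j)}\|$. The Efron–Stein inequality then gives (B.1).

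**Lemma 1.** *Let $D$ be stable. Suppose that $\|W^{(l)}(\vartheta^\top\tilde x)\|_{20}\lesssim1$ for $l\le N+1$ and all $\vartheta$ on the segment between fixed vectors $\theta_0$ and $\theta$. Then*
$$E\|T_W-W(\theta_0^\top\tilde x)\|_4^2\lesssim\|ED\|^2+s.\tag{B.2}$$
*If also $\|\theta_0-\theta\|\lesssim\sqrt s$ and $\|\theta_0+ED-\theta\|\lesssim n^{-1/2}$, then every fixed $r\in L^2$ satisfies*
$$E\langle r,T_W-W(\theta^\top\tilde x)\rangle^2\lesssim\|r\|_2^2/n.\tag{B.3}$$

*Proof.* By Hölder's inequality and (C1), the $l$th term of (3.2) has $L^4$ norm at most $C\prod_{i\le l}\|D^{(i)}\|$. This proves (B.2). Together with (B.1), it also bounds the variance in (B.3).

The mean of $T_W$ is the Taylor polynomial about $\theta_0$ with increment $ED$. Replacing the increment by $\theta-\theta_0$ changes it by $O(n^{-1/2})$ in $L^2$. The Taylor remainder is then $O(s^{(N+1)/2})=O(n^{-1/2})$ in $L^2$. ∎

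Put $\Psi(\theta)=E[S\tilde X\{V-g(\theta^\top\tilde X)\}]$. By (C1) and (C2), $\Psi$ and each of its derivatives are bounded in operator norm.

**Lemma 2.** *With probability tending to one, $D_N$ is stable given $(\theta_0,H)$, and its conditional mean $\bar D_N$ satisfies $\|\bar D_N\|\lesssim\|\Psi(\theta_0)\|$. If the fitted model is correct, with parameter $\theta$, then*
$$\|\theta_0-\theta\|=O_p(\sqrt s),\qquad \|\theta_0+\bar D_N-\theta\|=O_p(n^{-1/2}).$$
*If, in addition, $p\to\infty$, then $\|\theta_0-\theta\|\le C\sqrt s$ with probability tending to one.*

*Proof.* We use two standard bounds (Vershynin (2018, Chapters 4 and 8)). For independent copies of a sub-Gaussian vector, the sample mean and second moment matrix are within $C\{(p+t)/n\}^{1/2}$ of their expectations with probability at least $1-2e^{-t}$, provided $p+t\le n$. Also, empirical frequencies are uniformly within $O_p(\sqrt s)$ of probabilities over any class of VC dimension $O(p)$.

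By (C1) and the Paley–Zygmund inequality, there are constants $c,K>0$ such that each event
$$\{S=1,\ |a^\top\tilde X|\ge c,\ |\vartheta^\top\tilde X|\le K,\ |\vartheta'^\top\tilde X|\le K\},\qquad \|a\|=1,\quad \vartheta,\vartheta'\in\Theta,$$
has probability at least $c$. These events form a class of VC dimension $O(p)$, so their empirical frequencies all exceed $c/2$ with probability tending to one. Since $g'$ is bounded below on $[-K,K]$, the population version of $H$ has eigenvalues bounded below. Hence $\|H^{-1}\|\le C$ with probability tending to one, whether or not the model is correct.

Condition on such a pair $(\theta_0,H)$, and suppose that $D_k$ is stable. Given its copies, the average in (3.3) has covariance at most $Cn^{-1}\prod_i(1+\|D_k^{(i)}\|^2)I$. Its conditional mean is a sum of bounded multilinear maps of the copies. Thus (B.1) gives $\mathrm{Cov}(D_{k+1})\preceq CI/n$. Taylor's theorem gives
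$$\bar D_{k+1}=\bar D_k+H^{-1}\Psi(\theta_0+\bar D_k)+O(\|\bar D_k\|^{N+1}).\tag{B.4}$$
Induction proves stability and $\|\bar D_k\|\lesssim\|\Psi(\theta_0)\|\lesssim1$ for $k\le N$.

Now let the model be correct, so that $\Psi(\theta)=0$. Let $\Psi_n$ be the empirical version of $\Psi$ in Step 1. The bound on empirical frequencies and the first-order condition for $\theta_0$ give, respectively,
$$c'\|\theta_0-\theta\|^2\le(\theta_0-\theta)^\top\{\Psi_n(\theta)-\Psi_n(\theta_0)\}\le(\theta_0-\theta)^\top\Psi_n(\theta).$$
Concentration of $\Psi_n(\theta)$ proves both claims about $\theta_0$. It follows that $\|H+\Psi'(\theta)\|=O_p(\sqrt s)$ and $\|\bar D_k\|=O_p(\sqrt s)$.

With $e_k=\theta_0+\bar D_k-\theta$, equation (B.4) now yields
$$\|e_{k+1}\|\le O_p(\sqrt s)\|e_k\|+O_p(s^{(N+1)/2}).$$
Therefore $\|e_N\|=O_p(s^{(N+1)/2})=O_p(n^{-1/2})$. ∎

Given $w$ and $q$, the summand in (3.1) has mean $\mu_0+\langle\pi w-1,m-q\rangle$. Consequently, if $\|w\|_4+\|q\|_4=O_p(1)$, then
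$$\hat\mu(w,q)-\mu_0=\langle\pi w-1,m-q\rangle+O_p(n^{-1/2}).\tag{B.5}$$
Lemma 2, (A.1), and (B.2) verify the norm condition for $\hat w$ and $\hat m$. These two functions are independent.

Under $\mathcal P(g)$, the inner product in (B.5) is $\langle\pi(m-\hat m),\hat w-1/\pi\rangle$. Apply (B.3) conditionally, with $W=1/g$ and $r=\pi(m-\hat m)$. Under $\mathcal O(f)$, apply it with $W=f$ and $r=\pi\hat w-1$. In each case, Lemma 2 supplies the hypotheses on an event of arbitrarily high probability, and the inner product is $O_p(n^{-1/2})$. ∎

### C: Proof of Theorem 2

We construct two mixtures, one within each model, that are close in total variation but have different values of $\mu_0$. For a small constant $c>0$, put
$$b=c(p/n)^{1/2},\qquad \varepsilon^2=bn^{-1/4},\qquad\text{so that}\quad b\varepsilon^2=c^2p\,n^{-5/4}.$$
Constants in this appendix do not depend on $c$, although the required size of $n$ may.

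The outcome will be binary. An observation is then $(X,O)$, where $O$ has the three categories $\{R=0\}$, $\{R=1,Y=0\}$, and $\{R=1,Y=1\}$.

**Lemma 3.** *Let $q_*$ be a fixed positive probability vector. Let $e,\delta:\mathbb R\to\mathbb R^3$ have coordinates that sum to zero and are bounded in absolute value by $\min_o q_{*o}/4$. Suppose their Hermite coefficients satisfy*
$$\begin{gathered}
\|e_0\|+\|\delta_0\|\lesssim\varepsilon^4,\qquad \|e_1\|\lesssim\varepsilon,\qquad \|\delta_1\|\lesssim\varepsilon^3,\\
\sum_{k\ge2}\|e_k\|^2\lesssim b^2,\qquad \sum_{k\ge2}\|\delta_k\|^2\lesssim\varepsilon^4.
\end{gathered}\tag{C.1}$$
*Draw $u$ uniformly from $\{\pm p^{-1/2}\}^p$. For $j=0,1$, let $\mathbb P_j$ be the marginal law of $n$ observations that are independent given $u$, with $X\sim N(0,I_p)$ and*
$$O\mid X,u\ \sim\ q_*+e(u^\top X)+j\,\delta(u^\top X).$$
*If $c$ is small enough, then $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\lesssim c^2$.*

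*Proof.* Give each observation an independent fair label. With the first label, draw $O$ from $q_*+2e(u^\top X)$. With the second, draw it from $q_*+2j\delta(u^\top X)$. Discarding the labels recovers $\mathbb P_j$. It therefore suffices to bound the divergence between the labelled laws $\mathbb P_1^+$ and $\mathbb P_0^+$.

We first show that the data reveal little about $u$. The passage from a second moment to a posterior overlap is familiar from spiked matrix models; see Banks et al. (2018).

Let $\mathbb Q$ be the labelled law with $e=\delta=0$. Let $L_u$ be the likelihood ratio with respect to $\mathbb Q$ for $j=1$ and fixed $u$, and let $L=E_uL_u$. Write $\rho=u^\top u'$. By (A.2) and (C.1),
$$E_{\mathbb Q}(L_uL_{u'})=\Big\{1+2\sum_o\sum_k\frac{e_{k,o}^2+\delta_{k,o}^2}{q_{*o}}\rho^k\Big\}^n\le\exp\{Cn(\varepsilon^8+\varepsilon^2|\rho|+b^2\rho^2)\}.$$
Here $n\varepsilon^8\le1$, and $Cnb^2\le p/16$ for small $c$. Also,
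$$Cn\varepsilon^2|\rho|\le p\rho^2/8+2C^2n^2\varepsilon^4/p.$$
For independent prior draws, $\sqrt p\,\rho$ is sub-Gaussian with variance proxy one, so $E\exp(p\rho^2/4)\le\sqrt2$. Thus
$$E_{u,u'}\{\exp(p\rho^2/16)E_{\mathbb Q}(L_uL_{u'})\}\le\exp(C+Cn^2\varepsilon^4/p).\tag{C.2}$$

Let $\tilde E$ denote expectation when the data follow $\mathbb P_1^+$ and $u,u'$ are independent posterior draws. This joint law has density $L_uL_{u'}/L$ with respect to the product of $\mathbb Q$ and the two priors. The left side of (C.2) is therefore $\tilde E\{L\exp(p\rho^2/16)\}$. Since $\tilde E\log L=\mathrm{KL}(\mathbb P_1^+\|\mathbb Q)\ge0$, Jensen's inequality gives
$$\tilde E\rho^2\lesssim\frac1p+\frac{n^2\varepsilon^4}{p^2}.\tag{C.3}$$

Next, reveal all labels and all observations with the first label. Their joint law is the same for $j=0$ and $j=1$. Then reveal the remaining observations one at a time. Each new covariate is independent of $u$ and the past. Given its value $x$, the new $O$ has law $q_*$ under $\mathbb P_0^+$, and law $q_*+2E\{\delta(u^\top x)\mid\text{past}\}$ under $\mathbb P_1^+$.

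Bound each conditional divergence by the chi-squared divergence. By Jensen's inequality, replacing the past by the full data can only increase the expected bound. The chain rule and (A.2) give
$$\mathrm{KL}(\mathbb P_1^+\|\mathbb P_0^+)\lesssim nE\big\|E\{\delta(u^\top\cdot)\mid\text{data}\}\big\|_2^2=n\tilde E\sum_k\|\delta_k\|^2\rho^k.$$
By (C.1), the last sum is at most
$$C(\varepsilon^8+\varepsilon^6|\rho|+\varepsilon^4\rho^2)\lesssim\varepsilon^8+\varepsilon^4\rho^2.$$
Using (C.3), we obtain
$$\mathrm{KL}(\mathbb P_1^+\|\mathbb P_0^+)\lesssim n\varepsilon^8+\frac{n\varepsilon^4}p+\frac{n^3\varepsilon^8}{p^2}=\frac{c^4p^2}{n^2}+\frac{c^2}{\sqrt n}+c^4\lesssim c^2.\qquad∎$$

*Aligning the links.* Take $a_0,a_1$ from (2.1). Put $\omega=g_j(a_j)$ and $\gamma_j=g_j''(a_j)/\{2g_j'(a_j)^2\}$, so that $\gamma_0\ne\gamma_1$. For $\zeta\in[0,1]$, define
$$\psi_j(z)=g_j\Big(a_j+\frac{\varepsilon z-\gamma_j\zeta\varepsilon^2}{g_j'(a_j)}\Big).$$
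For large $n$, the function $\psi_j(u^\top x)$ has link $g_j$ and a parameter in $\Theta$. By Taylor's theorem,
$$\psi_j(z)=\omega+\varepsilon z+\gamma_j\varepsilon^2(z^2-\zeta)+\varepsilon^3\ell_j(z)+O\{\varepsilon^4(1+z^4)\},\tag{C.4}$$
where $\ell_j$ is an odd polynomial of degree at most three with bounded coefficients.

Let $\phi(z)=\cos z-\exp(-1/2)$. This function is even and bounded, with
$$E\phi(Z)=0,\qquad E\{Z^2\phi(Z)\}=-\exp(-1/2).$$
Let $\chi(z)=1_{\{|z|\le\log n\}}$. Changing the law of $O$ where $\chi(u^\top X)=0$ changes each mixture by at most $n\Pr(|Z|>\log n)=o(1)$ in total variation. Multiplying any function below by $\chi$ changes it in $L^2$ by less than every power of $n^{-1}$. Note also that $\varepsilon\log n\to0$.

*Two propensity links.* Take $\zeta=1$ and write $z=u^\top x$. Under hypothesis $j$, set
$$\pi(x)=\psi_j(z),\qquad m(x)=\chi(z)\frac{\omega/2+b\phi(z)}{\psi_j(z)}+\frac{1-\chi(z)}2.$$
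For small $c$ and large $n$, this defines a member of $\mathcal P^0(g_j)$. Where $\chi=1$, the law of $O$ has the form in Lemma 3, with
$$\begin{gathered}
q_*=(1-\omega,\ \omega/2,\ \omega/2),\qquad \delta=\chi(\psi_1-\psi_0)(-1,1,0),\\
e=\chi\{(\psi_0-\omega)(-1,1,0)+b\phi\,(0,-1,1)\}.
\end{gathered}$$
The boundedness condition holds, and (C.1) follows from (C.4) and parity.

Where $\chi=1$, expansion (C.4) also gives
$$\frac1{\psi_1}-\frac1{\psi_0}=-\frac{\gamma_1-\gamma_0}{\omega^2}\varepsilon^2(z^2-1)+\varepsilon^3\ell(z)+O\{\varepsilon^4(1+z^4)\},$$
with $\ell$ odd. The mean $\mu^{(j)}$ under hypothesis $j$ does not depend on $u$, and
$$\mu^{(1)}-\mu^{(0)}=\frac{\gamma_1-\gamma_0}{\omega^2}\exp(-1/2)\,b\varepsilon^2+O(\varepsilon^4).$$

*Two outcome links.* Set
$$\pi=1/2+b\phi(z),\qquad m=\psi_j(z),\qquad \zeta=1-2b\exp(-1/2).$$
This defines a member of $\mathcal O^0(g_j)$. As a function of $z$, $\pi$ is even and satisfies $E\{\pi(Z)(Z^2-\zeta)\}=0$. Hence (C.4) verifies (C.1) for
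$$\begin{gathered}
q_*=\tfrac12(1,\ 1-\omega,\ \omega),\qquad \delta=\chi\pi(\psi_1-\psi_0)(0,-1,1),\\
e=\chi\{b\phi\,(-1,1-\omega,\omega)+\pi(\psi_0-\omega)(0,-1,1)\}.
\end{gathered}$$
In this case,
$$\mu^{(1)}-\mu^{(0)}=2(\gamma_1-\gamma_0)\exp(-1/2)\,b\varepsilon^2+O(\varepsilon^4).$$

*Conclusion.* Since $\varepsilon^4=b\varepsilon^2n^{-1/4}$, both constructions separate the means by a constant multiple of $c^2p/n^{5/4}$. By Lemma 3 and Pinsker's inequality, $c$ can be fixed so that the mixtures are within $1/4$ in total variation for large $n$.

Any estimator then errs by at least half the separation with probability at least $3/8$ under one of the mixtures. An interval with 95% coverage contains both means with probability at least $0.65$ under the first mixture. Each statement must also hold under some component of the mixture concerned.

Finally, take constant $\pi$ and two constant values of $m$ that differ by a small multiple of $n^{-1/2}$. This can be done within any one of the models, and the same testing argument gives separation of order $n^{-1/2}$. Taking the larger separation proves the theorem. ∎

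### D: Proof of Theorem 3

Appending covariates preserves the models and the order of $r_n$. We may therefore assume $s\ge n^{-1/4}$. Put
$$t_n=s^{1/2}n^{-1/4}\ge n^{-3/8}.$$
In Lemmas 4 and 5, a propensity model is correct, so that (3.4) holds. Write $v=\tau u$, with $u$ an arbitrary unit vector if $\tau=0$.

**Lemma 4.** *Let $d(z)=\hat F(\tau z)-F(\tau z)$ and $\Delta(z)=1/\hat F(\tau z)-1/F(\tau z)$, with Hermite coefficients $d_k$ and $\Delta_k$. Then*
$$\|d\|_2+\sum_{k\ge0}(k+1)|\Delta_k|=O_p(t_n).$$

*Proof.* The component of $X$ orthogonal to $u$ is independent of $(R,u^\top X)$. Hence $\bar v=\tau_1u+n_0^{-1/2}\xi$, where $\xi\sim N(0,I-uu^\top)$ and $\tau_1-\tau=O_p(n^{-1/2})$. With $\nu_0^2=\tau^2+s$, it follows that
$$|\nu^2-\nu_0^2|+|\hat\tau^2-\tau^2|=O_p(n^{-1/2}),\qquad \nu/\nu_0\to^p1.$$
Put $\rho_0=\tau/\nu_0$. For $y\in\{\tau_1,\hat\tau\}$, we have $\tau|y-\tau|=O_p(n^{-1/2})$, and therefore
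$$\tau^2\Big|\frac y\nu-\rho_0\Big|\le\frac{\tau^2}\nu|y-\tau|+\frac{\tau^3|\nu^2-\nu_0^2|}{\nu\nu_0(\nu+\nu_0)}=O_p(n^{-1/2}).\tag{D.1}$$

For $G\in\mathcal F$ and $k\ne1$,
$$|\partial_ya_k(G,y)|=|E[Z\{G'(yZ)-G'(0)\}h_k(Z)]|\le Cy,$$
with $C$ independent of $k$. Thus $a_k(G,y)$ is Lipschitz in $y^2$, and $|a_k(G,\tau)|\le C\tau^2$ for $k\ge2$. Similarly, $EG'(yZ)$ is Lipschitz in $y^2$.

Given $\bar v$, the statistic $\hat a_k$ has mean $(\tau_1/\nu)^ka_k(F,\tau)$ and variance at most $1/n_0$. Since $\sum k^{-2}<\infty$, the maximum over $k\ge2$ of its centered values divided by $k$ is $O_p(n^{-1/2})$. Combine these facts with (D.1) and the bound $|x^k-y^k|\le k|x-y|$ on $[-1,1]$. Uniformly over $\mathcal F$,
$$Q(G)=|a_0(G-F,\tau)|+|E(G-F)'(\tau Z)|+\max_{2\le k\le n}\frac{\rho_0^k|a_k(G-F,\tau)|}k+O_p(n^{-1/2}).$$
Now $Q(\hat F)\le Q(F)+1/n$ and $d_1=\tau E(\hat F-F)'(\tau Z)$. On an event of arbitrarily high probability, with constants depending on that probability, we obtain
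$$|d_0|+|d_1|\lesssim n^{-1/2},\qquad \rho_0^k|d_k|\lesssim kn^{-1/2}\quad(2\le k\le n).\tag{D.2}$$
We work on this event. For each fixed $j$, we have $\sup|d^{(j)}|\lesssim\tau^j$, so (A.2) gives
$$\sum_{k\ge j}k^jd_k^2\lesssim\tau^{2j}.\tag{D.3}$$

Let $\eta=\min(\kappa/3,1/350)$ and $k_0=\lceil1/(2\eta)\rceil$. First consider $2\le k\le k_0$. If $\tau^2\ge s$, then $\rho_0^2\ge1/2$ and $|d_k|\lesssim n^{-1/2}$. If $0<\tau^2<s$, multiply the bounds from (D.2) and (D.3) to get
$$d_k^2\lesssim\tau^k\rho_0^{-k}n^{-1/2}=\nu_0^kn^{-1/2}\lesssim t_n^2.$$
If $\tau=0$, these coefficients vanish. Hence $d_{\le}=\sum_{k\le k_0}d_kh_k$ and its derivatives are $O(t_n)$ in every fixed $L^q$.

Next consider $d_>=d-d_{\le}$. If $\tau\le n^{-\eta}$, then (D.3) with $j=k_0$ gives $\sum_{k>k_0}k^4d_k^2\lesssim n^{-1}$. If $\tau>n^{-\eta}$, then for $k\le n^\eta$,
$$\rho_0^{-2k}=(1+s/\tau^2)^k\le\exp(sn^{3\eta})\lesssim1.$$
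By (D.2), these indices contribute $O(n^{7\eta-1})$ to the same sum. Larger indices contribute $O(n^{-1})$, by (D.3) with a fixed $j\ge4+1/\eta$.

In both cases, $\|d_>^{(j)}\|_2\lesssim n^{-0.49}$ for $j\le4$. Also $\|d_>^{(j)}\|_{20}\lesssim1$, because this holds for $d$ and $d_{\le}$. Interpolation gives
$$\|d_>^{(j)}\|_{5/2}\le\|d_>^{(j)}\|_2^{7/9}\|d_>^{(j)}\|_{20}^{2/9}\lesssim n^{-3/8}\le t_n.$$
Thus $\|d^{(j)}\|_{5/2}\lesssim t_n$ for $j\le4$.

Finally, $\Delta(z)=-d(z)/\{\hat F(\tau z)F(\tau z)\}$. Leibniz's rule, (A.1), and Hölder's inequality with $1/2=2/5+1/20+1/20$ give $\|\Delta^{(j)}\|_2\lesssim t_n$ for $j\le4$. By (A.2), $\sum(k+1)^4\Delta_k^2\lesssim t_n^2$. The Cauchy–Schwarz inequality completes the proof. ∎

For $r\in L^2$, define
$$|r|_*=\sup_{k\ge0,\ \|a\|=1}\frac{|\langle r,h_k(a^\top\cdot)\rangle|}{k+1}\le\|r\|_2.$$
On a great circle, $a\mapsto\langle r,h_k(a^\top\cdot)\rangle$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality, its derivative is bounded by $k$ times its supremum. Therefore
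$$|r|_*\le2\max_{(k,a)\in\mathcal N}\frac{|\langle r,h_k(a^\top\cdot)\rangle|}{k+1}+\frac{\|r\|_2}n.\tag{D.4}$$

For a variable with variance at most one, a median of $J$ group means errs by more than $(8J/n_0)^{1/2}$ with probability at most $\exp(-J/8)$. This follows from the Chebyshev and Hoeffding inequalities; see Lugosi and Mendelson (2019). Apply it to $U=RY$ and, conditionally on $\hat m_0$, to $U=R\{Y-\hat m_0(X)\}$. A union bound gives
$$\max_{(k,a)\in\mathcal N}\frac{|M_{k,a}(U)-E\{Uh_k(a^\top X)\}|}{k+1}\le C\sqrt s,\tag{D.5}$$
except with probability at most $2\sum_k(8k+8)^{-2p}\to0$. This bound does not require any working model to be correct.

**Lemma 5.** *We have $|\pi(m-\hat q)|_*=O_p(\sqrt s)$.*

*Proof.* Work on the event (D.5). If (3.5) holds, then (D.4) gives $|\pi(m-\hat m_0)|_*\lesssim\sqrt s$. The cases $k=0$ and $k=1$ show that $\|\Psi(\theta_0)\|\lesssim\sqrt s$ for the outcome fit. By Lemma 2 and (B.2),
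$$\|\hat m-\hat m_0\|_2=O_p\{\|\Psi(\theta_0)\|+\sqrt s\}.$$
This proves the claim when $\hat q=\hat m$.

Suppose that (3.5) fails. By Lemma 4,
$$\|\hat\pi-\pi\|_2\le C\|v_0-v\|+\|d\|_2=O_p(\sqrt s).$$
Uniformly over functions $q$ with values in $[0,1]$, criterion (3.6) therefore equals
$$\max_{(k,a)\in\mathcal N}\frac{|\langle\pi(m-q),h_k(a^\top\cdot)\rangle|}{k+1}+O_p(\sqrt s).$$
The maximum vanishes at $q=m$, so it is $O_p(\sqrt s)$ at $\hat q$. Now apply (D.4). ∎

We can now prove the theorem. The vector $D$ in Step 6 is stable under every distribution considered, and $(0,v_0)+ED=(0,v)$. Thus (A.1), (B.2), and Lemma 2 give $\|\tilde w\|_4+\|\hat q\|_4=O_p(1)$, and (B.5) applies.

Suppose that a propensity model is correct, and put $r=\pi(m-\hat q)$. The inner product in (B.5) equals
$$\big\langle r,\tilde w-1/\hat F(v^\top\cdot)\big\rangle+\big\langle r,\Delta(u^\top\cdot)\big\rangle.$$
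The blocks of Step 6 are independent of $(r,\hat F,v_0)$, and $\|v_0-v\|=O_p(\sqrt s)$. The first term is therefore $O_p(n^{-1/2})$ by (B.3). By Lemmas 4 and 5, the second is at most
$$|r|_*\sum_k(k+1)|\Delta_k|=O_p(\sqrt s\,t_n)=O_p(p\,n^{-5/4})$$
in absolute value.

Suppose instead that the outcome model is correct. By Lemma 2, $\|\hat m_0-m\|_2\le C\sqrt s$ with probability tending to one. For $C_*$ large enough, (D.5) then implies (3.5), so $\hat q=\hat m$ with probability tending to one. Since $\tilde w$ and $\hat m$ are independent, (B.3) and Lemma 2 give
$$\langle\pi\tilde w-1,m-\hat m\rangle=O_p(n^{-1/2}).$$
In both cases, (B.5) gives the stated rate. ∎
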